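\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{result}{colback=gray!10,colframe=gray!50,arc=2pt,boxrule=1pt}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dv}{d_{\mathrm{var}}}
\newcommand{\db}{d_{\mathrm{bias}}}
\newcommand{\orc}{\hat\tau^{\circ}}
\DeclareMathOperator{\avg}{avg}

\title{Tailored Scoring Rules Without the Local Approximation:\\ Exact Error Bounds for Inverse Probability Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

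\begin{document}
\maketitle

\begin{abstract}
Plaud et al.\ (2026) bound the mean squared error (MSE) of Inverse Probability Weighting (IPW) by a divergence between the true and estimated propensity scores. They train with a proper scoring rule that matches this divergence locally, and leave global validity and tightness open. We settle both under the same assumptions. We construct a rule, depending only on the size of a cross-fitting fold, whose regret controls the distance to oracle IPW for every learner, without any lower bound on the true or estimated score. Every proper rule with such a guarantee has a divergence at least as large at every pair of probabilities. We then determine the worst-case MSE of $K$-fold cross-fitted IPW as a function of this regret, with its exact leading constant for all $K$. Our bound can be smaller than the earlier one by a factor of the order of the sample size. For an externally trained score, no estimator has a better leading constant.
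\end{abstract}

\section{Introduction}

An IPW estimate of an Average Treatment Effect (ATE) is computed in two stages. A classifier learns the propensity score $e$, and its predictions $\hat e$ are inverted to weight the outcomes. The user controls the loss in the first stage but cares about the error of the second. A useful guarantee should therefore turn the excess risk of the classifier into a bound on the error of the ATE estimate.

Plaud et al.\ \cite[Theorem 3.5]{plaud} take a step in this direction. They show that
\begin{equation}\label{eq:old}
\MSE\le C_0+C_1\,\E\big[(\db+\dv)(e(X),\hat e(X))\big],
\end{equation}
where
\[
\db(p,q)=\Big(\frac pq-1\Big)^2+\Big(\frac{1-p}{1-q}-1\Big)^2,\qquad
\dv(p,q)=p\Big(\frac1q-\frac1p\Big)^2+(1-p)\Big(\frac1{1-q}-\frac1{1-p}\Big)^2 .
\]
They then train with the proper scoring rule whose divergence agrees with $\db+\dv$ to second order as $q\to p$.

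Three gaps remain. As the authors point out, the link between their loss and \eqref{eq:old} is only local. No lower bound shows that \eqref{eq:old} is the right quantity to match. Finally, the proof treats a cross-fitted score as one fixed function, which omits the covariance between folds. We therefore study the following question.
\begin{quote}\centering
\textit{Which scoring rule gives the tightest guarantee for IPW, and what exactly does it guarantee?}
\end{quote}

Let there be $K$ folds of size $n$. Our results are the following.
\begin{itemize}
\item We replace \eqref{eq:old} by a finite-sample bound in terms of the regret of a proper rule. It holds for arbitrary cross-fitted learners. It is asymptotically attained for every $K$ and every propensity score with finite oracle variance (Theorem~\ref{thm:main}).
\item We compute the best regret-to-error constant of every proper rule with a continuous positive weight, for every $n$ and $K$. There is a least valid rule. It puts weight $1-1/n$ on the covariate balancing loss and $1/n$ on the Riesz regression loss (Theorem~\ref{thm:least}).
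\item For an externally trained score, we show that the leading constant is minimax among all estimators (Theorem~\ref{thm:minimax}).
\item We show that augmentation and normalization change the loss that is needed. In particular, the H\'ajek estimator has a finite-sample bound that needs only the balancing loss (Proposition~\ref{prop:hajek}).
\end{itemize}

\textbf{Notation.} We write $u(p)=1/\{p(1-p)\}$ and $\rho(p,q)=|p-q|\,u(q)$. A \emph{score} is a measurable map $q:\mathcal X\to(0,1)$. The symbol $\E_X$ integrates over a fresh covariate with the score held fixed, and $\E_X\rho$ abbreviates $\E_X\rho(e(X),q(X))$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

\section{Related Work and Background}

\subsection{Strictly Proper Scoring Rules}

Throughout, a \emph{rule} is a strictly proper loss $\ell$ with a continuous weight $w_\ell>0$ on $(0,1)$. This means that $\partial_q\ell(t,q)=(q-t)w_\ell(q)$ for $t\in\{0,1\}$ \cite{buja,gneiting}. Rules with the same weight are identified. The divergence of $\ell$ and the regret of a score $q$ are
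\begin{equation}\label{eq:div}
d_\ell(p,q)=\int_q^p(p-z)\,w_\ell(z)\,dz,\qquad R_\ell(q)=\E_X\,d_\ell(e(X),q(X)).
\end{equation}
When the risks are finite, the regret equals the excess risk of $q$ over $e$. As $q\to p$ we have $d_\ell(p,q)\sim\frac12w_\ell(p)(p-q)^2$. Together with \eqref{eq:div}, this shows that $d_\ell\ge d_{\ell'}$ everywhere if and only if $w_\ell\ge w_{\ell'}$ everywhere.

Transferring regret through a scalar transform is standard in classification \cite{bjm}. A ratio of weights appears as the sharp regret multiplier for threshold decisions in \cite{sharma}.

\subsection{Covariate Balancing and Robust Estimation}

Zhao \cite{zhao} identified the proper rules whose first-order conditions balance covariates. The closest error bound to ours, besides \eqref{eq:old}, is due to Tan \cite[Propositions 2--4 of the arXiv version]{tan}. For a fixed score and $e$ bounded below, he bounds the MSE of the treated mean by the relative error $\E(e/\hat e-1)^2$. If $\hat e\ge ae$ with $0<a\le1/2$, that error is at most $5/(3a)$ times the regret of his calibration loss. We need neither lower bound.

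Riesz regression \cite{riesz} minimizes the squared error of the inverse weights, which is exactly $\E\dv$. It controls the bias through the Cauchy--Schwarz inequality. Hines and Miles \cite{hines} place it in a wider family of Bregman losses. Choosing weights by worst-case bias and variance is also well established \cite{kallus,hw}. The two components of our loss are thus known. What we add is the global bound for their mixture, the proof that this mixture is least, and the exact risk.

Velez \cite{velez} studies the number of cross-fitting folds when the nuisance error is of lower order. For cross-validation, sharp variance inflation factors over all learners appear in \cite{cv1,cv2}. In particular, \cite[Corollary 3]{cv1} attains the factor $K$ with a learner that depends on the order of its data. The same phenomenon explains why $n$, rather than the sample size, appears in Theorem~\ref{thm:least}. Theorem~\ref{thm:main} concerns a different effect, the correlation between the bias in one fold and the sampling error in the others.

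In the structure-agnostic framework of \cite{bkw}, Jin and Syrgkanis \cite{js} find the minimax ATE rate up to constants, for an estimated score bounded away from $0$ and $1$. Theorem~\ref{thm:minimax} gives an exact constant without this restriction, over classes defined by a regret and a uniform bound on the outcome means.

\subsection{Background on Causal Inference}

We observe $N$ i.i.d.\ copies of $(X,T,Y)$. Let $e(X)=\mathbb P(T=1\mid X)$, $\mu_t(X)=\E[Y(t)\mid X]$ and $\tau=\E[Y(1)-Y(0)]$. We keep the assumptions of \cite{plaud} and spell out cross-fitting.

\begin{result}
\begin{assumption}[Model and cross-fitting]\label{ass}
We have $Y=Y(T)$ and $(Y(0),Y(1))\perp T\mid X$. Almost surely, $0<e(X)<1$ and $\E[Y(t)^2\mid X]\le M^2$ for $t=0,1$. The sample is split into fixed folds $I_1,\dots,I_K$ of size $n=N/K$. The score $\hat e_k$ is a measurable function of the data outside $I_k$ and of an independent random seed.
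\end{assumption}
\end{result}

We call $(\hat e_k)_{k\le K}$ a \emph{learner}. The case $K=1$ is a score trained on external data. For a functional $f$ of a score, put $\Eb f=K^{-1}\sum_k\E f(\hat e_k)$. With $\alpha_q=T/q(X)-(1-T)/(1-q(X))$, the IPW estimator and its oracle version are
\[
\hat\tau=\frac1N\sum_{k=1}^K\sum_{i\in I_k}\alpha_{\hat e_k}(X_i,T_i)Y_i,\qquad
\orc=\frac1N\sum_{i=1}^N\alpha_e(X_i,T_i)Y_i .
\]
Let $\MSE=\E(\hat\tau-\tau)^2$ and $V=\E u(e(X))\in[4,\infty]$. The oracle is unbiased and $\Var(\orc)\le M^2V/N$, with equality for $Y\equiv M$.

\section{Global bounds for tailored losses}

\subsection{General Framework: From Local Curvature to Global Control}

Let $h(y)=y-\log(1+y)$ for $y\ge0$. Define the increasing function $\Psi$ by $\Psi(2h(y))=y^2$, with $\Psi(\infty)=\infty$. Then
\begin{equation}\label{eq:psi}
\Psi(x)/x\ \text{ is nondecreasing},\qquad x\le\Psi(x)\le(\sqrt x+x/2)^2 .
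\end{equation}
Indeed, $2h(y)/y^2=2\int_0^1(1-z)(1+yz)^{-2}dz$ decreases from $1$. For the upper bound, $\exp(\sqrt x)\ge1+\sqrt x+x/2$ gives $h(\sqrt x+x/2)\ge x/2$. In particular, $\Psi(x)\sim x$ as $x\to0$.

Consider a task whose error is $|p-q|/\varphi(q)$. Matching the curvature of the squared error gives the weight $2/\varphi^2$. A Lipschitz condition makes this match global.

\begin{result}
\begin{proposition}[Global control]\label{prop:global}
Let $\varphi:(0,1)\to(0,\infty)$ be $1$-Lipschitz and let $w_\ell=2/\varphi^2$. Then $d_\ell(p,q)\ge2h(|p-q|/\varphi(q))$ for all $p,q$. Every score $q$ satisfies
\[
\Big(\E_X\frac{|e-q|}{\varphi(q)}\Big)^2\le\Psi(R_\ell(q)).
\]
\end{proposition}
\end{result}

\textbf{Proof.} Put $y=|p-q|/\varphi(q)$. Substitute $z=q\pm x\varphi(q)$ in \eqref{eq:div}, with the sign of $p-q$. Since $\varphi(z)\le(1+x)\varphi(q)$, we get $d_\ell(p,q)\ge2\int_0^y(y-x)(1+x)^{-2}dx=2h(y)$. Jensen's inequality for $h$ gives the second claim. \qed

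The pointwise step is the classical lower bound for self-concordant functions \cite{nesterov}. We apply it to the first moment of the error. The second moment, which is the quantity used in \cite{plaud,tan}, can be infinite while the regret is small.

\subsection{Application to Causal Inference}

\subsubsection{Deriving the Exact Task Error}

We first compute the worst-case error of one fold. For $\lambda\in(0,1]$ let
\[
\Gamma_\lambda(q)=(1-\lambda)(\E_X\rho)^2+\lambda\,\E_X\dv .
\]

\begin{result}
\begin{lemma}[Error of one fold]\label{lem:fold}
Fix the law of $(X,T)$, a score $q$ with $\E_X\dv<\infty$, and $0<m\le M$. Let $D$ be the mean of $n$ independent copies of $(\alpha_q-\alpha_e)Y$. Over outcome laws satisfying Assumption~\ref{ass} and $|\mu_0|,|\mu_1|\le m$,
\[
\max\E D^2=\Big(1-\frac1n\Big)m^2(\E_X\rho)^2+\frac{M^2}n\E_X\dv .
\]
For $m=M$ the condition on $\mu_t$ is automatic, and the maximum is $M^2\Gamma_{1/n}(q)$.
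\end{lemma}
\end{result}

The proof is in Appendix~\ref{app:basic}. Proposition~\ref{prop:global} with $\varphi(q)=q(1-q)$ handles the first term. The second term is already the regret of a rule. This leads to the following family.

\begin{result}
\begin{definition}[Mixed scoring rules]
For $\lambda\in[0,1]$ let $\ell_\lambda(0,q)=\ell_\lambda(1,1-q)$ and
\[
\ell_\lambda(1,q)=(1-\lambda)\Big[\frac2q-2\log\frac q{1-q}\Big]+\lambda\Big[\frac1{q^2}-\frac2{q(1-q)}\Big].
\]
Its weight is
\[
w_\lambda(q)=2(1-\lambda)u(q)^2+2\lambda\{q^{-3}+(1-q)^{-3}\}.
\]
We write $d_\lambda$ and $R_\lambda$ for its divergence and regret.
\end{definition}
\end{result}

Up to scale, $\ell_0$ is the balancing rule for the ATE \cite{zhao}. Integration in \eqref{eq:div} gives $d_1=\dv$, so $\ell_1$ is the Riesz regression loss. The rule of Plaud et al., which we call $\ell_{\mathrm P}$, has weight $w_{\mathrm P}=w_1+2q^{-2}+2(1-q)^{-2}$.

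\subsubsection{Bounding the Downstream MSE}

For $v,\delta\ge0$ define
\begin{equation}\label{eq:F}
F_K(v,\delta)=
\begin{cases}
\big(\sqrt v+\sqrt{(1-1/K)\delta}\big)^2,&\delta\le K(K-1)v,\\[2pt]
Kv+\delta,&\delta\ge K(K-1)v.
\end{cases}
\end{equation}
When $V<\infty$, let
\[
\kappa_n=\inf_{L>0}\Bigg\{\frac{L+2}{\sqrt{nV}}+\sqrt{\frac{\E[u(e);\,u(e)>L]}{V}}\Bigg\}.
\]
This quantity does not depend on the learner, and it tends to $0$ as $n\to\infty$ for a fixed law of $(X,T)$.

\begin{result}
\begin{theorem}[Exact worst-case MSE]\label{thm:main}
Let Assumption~\ref{ass} hold and suppose that $\Eb\,\Psi(R_{1/n})\le\delta<\infty$.
\begin{enumerate}
\item[(a)] For all $n$ and $K$, we have $\E(\hat\tau-\orc)^2\le M^2\delta$. Hence $\sqrt{\MSE}\le\sqrt{\Var(\orc)}+M\sqrt\delta$.
\item[(b)] If $V<\infty$, then for all $n$ and $K$,
\[
\MSE\le(1+2\kappa_n^{2/3})\,M^2F_K(V/N,\delta).
\]
\item[(c)] Fix any law of $(X,T)$ with $V<\infty$. Let $n\to\infty$ and $\delta\downarrow0$, with $K$ varying arbitrarily. The supremum of the MSE over the outcome laws and learners satisfying the hypotheses is
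\[
(1+o(1))\,M^2F_K(V/N,\delta).
\]
\end{enumerate}
Parts (a) and (b) also hold with $\delta=\Eb R_1$.
\end{theorem}
\end{result}

\textbf{Proof Sketch.} \textit{(i) Regret.} Proposition~\ref{prop:global} gives $\Gamma_\lambda\le\Psi(R_\lambda)$, and Lemma~\ref{lem:fold} then gives (a). \textit{(ii) Dependence.} The error caused by $\hat e_k$ is almost uncorrelated with the oracle error of fold $k$. These errors can therefore align with the total oracle error only by differing across folds, and the differences cancel in the average. Optimizing this trade-off gives $F_K$. \textit{(iii) Sharpness.} An extremal learner has a bias that is affine in the oracle error of its training sample. Appendix~\ref{app:main} has the full proof.

\begin{remark}[Comparison with the earlier bound]
Taking $\delta=\Eb R_1$ in (a) gives \eqref{eq:old} with $C_0=2\Var(\orc)$ and $C_1=2M^2$. The term $\db$ is not needed, and dependence between folds is now covered. Taking $\delta=\Eb\Psi(R_{1/n})$ can gain a factor of order $N$ (Section~\ref{sec:examples}). By \eqref{eq:psi}, this $\delta$ is asymptotic to the mean regret whenever $\Eb R_{1/n}^2=o(\Eb R_{1/n})$.
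\end{remark}

\begin{remark}[The cost of cross-fitting]
Treating $\hat e$ as fixed would give $F_1(v,\delta)=v+\delta$. At $\delta=(1-1/K)v$, the true worst case is larger by the factor $2-1/K$.
\end{remark}

\subsubsection{Identifying the Least Scoring Rule}

Multiplying a loss by a constant rescales its regret, so rules must be normalized before they are compared. Fix $n$ and $K$, and define the \emph{transfer constant}
\[
C(\ell)=\lim_{\eta\downarrow0}\ \sup\frac{\E(\hat\tau-\orc)^2}{M^2\,\Eb R_\ell}.
\]
The supremum is over all laws and learners satisfying Assumption~\ref{ass} with $\Eb R_\ell>0$ and $\max_kR_\ell(\hat e_k)\le\eta$ almost surely.

\begin{result}
\begin{theorem}[The least valid rule]\label{thm:least}
For all $n$, $K$ and every rule $\ell$,
\[
C(\ell)=\sup_{0<p<1}\frac{w_{1/n}(p)}{w_\ell(p)} .
\]
Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a nondecreasing $\Phi\ge0$ with $\Phi(x)\sim x$ as $x\downarrow0$ such that $\E(\hat\tau-\orc)^2\le M^2\Eb\,\Phi(R_\ell)$ for all laws and learners.
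\item[(ii)] $d_\ell(p,q)\ge d_{1/n}(p,q)$ for all $p,q\in(0,1)$.
\end{enumerate}
Finally, any continuous $\Phi$ that satisfies (i) with $\ell=\ell_{1/n}$ for every $n$ obeys $\Phi\ge\Psi$.
\end{theorem}
\end{result}

\textbf{Proof Sketch.} The upper bounds follow from Theorem~\ref{thm:main}(a). For the converse, perturb a constant propensity score by a product of statistics of the training folds. All folds then make the same error to first order. See Appendix~\ref{app:least}.

Thus $\ell_{1/n}$ has the smallest regret among valid rules for every score, however far from the truth. For comparison,
\[
\frac{w_{1/n}}{w_{\mathrm P}}\le\frac{w_{1/2}}{w_{\mathrm P}}=\frac{u^2-2u}{2(u^2-2u-2)}\le\frac23\qquad(n\ge2),
\]
with equality at $p=1/2$. Hence $C(\ell_{\mathrm P})=2/3$. At the endpoints $w_{\mathrm P}/w_{1/n}\to n$, so even the best rescaling of $\ell_{\mathrm P}$ has $2n/3$ times the required curvature there.

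Since $d_{\mathrm P}\ge d_1$, Theorem~\ref{thm:main} also gives a global guarantee for $\ell_{\mathrm P}$ itself, namely $\E(\hat\tau-\orc)^2\le M^2\Eb R_{\ell_{\mathrm P}}$. Bounds of this linear form cannot go below the Riesz loss, which is why the transform $\Psi$ is needed.

\begin{result}
\begin{proposition}[Limit of linear bounds]\label{prop:linear}
If $d_\ell\le d_1$ and $\E(\hat\tau-\orc)^2\le M^2\Eb R_\ell$ for all laws and learners, then $\ell=\ell_1$.
\end{proposition}
\end{result}

\textbf{Proof.} Take $q<1/2$, $e\equiv1-q$, $\hat e_k\equiv q$ and $Y\equiv M$. Then $\alpha_q-\alpha_e$ is constant, so $\E(\hat\tau-\orc)^2=M^2d_1(1-q,q)$. Hence $d_\ell(1-q,q)=d_1(1-q,q)$. As $w_\ell\le w_1$, equation \eqref{eq:div} forces $w_\ell=w_1$ on $(q,1-q)$. Let $q\downarrow0$. \qed

\begin{remark}[Canonical link]
The link with derivative $w_\lambda$ is
\[
g_\lambda(q)=(1-\lambda)\Big[\frac2{1-q}-\frac2q+4\log\frac q{1-q}\Big]+\lambda\Big[\frac1{(1-q)^2}-\frac1{q^2}\Big].
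\]
It is an increasing bijection from $(0,1)$ onto $\mathbb R$. The loss $z\mapsto\ell_\lambda(t,g_\lambda^{-1}(z))$ has derivative $g_\lambda^{-1}(z)-t$. It is therefore convex and $1$-Lipschitz, like the objective of \cite{plaud}.
\end{remark}

\subsubsection{Optimality Among All Estimators}

We next ask whether another estimator could make better use of a given score. Fix an atomless law $P_X$ and a score $q$ with $V_q=\E u(q(X))<\infty$. For $0<m\le M$ put
\[
\lambda=\frac{M^2}{(N-1)m^2+M^2}.
\]
Let $\mathcal P$ consist of the laws in Assumption~\ref{ass} with covariate law $P_X$, $|\mu_0|,|\mu_1|\le m$ and $R_\lambda(q)\le\delta$. The choice $m=M$ gives $\lambda=1/N$ and recovers the setting above with $K=1$.

\begin{result}
\begin{theorem}[Exact minimax constant]\label{thm:minimax}
If $\delta\downarrow0$ and $Nm^2/M^2\to\infty$, then
\[
\inf_{\tilde\tau}\sup_{P\in\mathcal P}\E_P(\tilde\tau-\tau)^2=(1+o(1))\Big(\frac{M^2V_q}N+m^2\delta\Big).
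\]
The infimum is over all estimators. IPW with the score $q$ attains the right-hand side.
\end{theorem}
\end{result}

\textbf{Proof Sketch.} Following \cite{rr,bkw,js}, we hide random signs on a fine partition of $\mathcal X$. We choose the perturbation so that it moves $\tau$ by almost $\pm m\sqrt\delta$ and leaves the averaged law of an observation unchanged. An independent smooth parameter contributes the variance term. The two squared errors add. See Appendix~\ref{app:minimax}.

\subsubsection{Extension to Robust Estimators}

Plaud et al.\ \cite[Remark 3.6]{plaud} use the same loss for IPW, augmented IPW (AIPW) and the H\'ajek estimator. Exact bounds separate the three.

\begin{remark}[AIPW]
AIPW with $\hat e$ differs from AIPW with $e$ by the quantity $\hat\tau-\orc$ computed on cross-fitted residuals. Suppose that, given $X$ and the training data, the residuals of both potential outcomes have means bounded by $m$ and second moments bounded by $M^2$. Put $c=(1-1/n)m^2+M^2/n$ and $\lambda=M^2/(nc)$. By Lemma~\ref{lem:fold} and \eqref{eq:gamma} below, the mean square of the difference is at most $c\,\Eb\Psi(R_\lambda)$. For $K=1$, constant scores with $q\to p$ in Lemma~\ref{lem:fold} show that any rule with this guarantee has $w_\ell\ge w_\lambda$. A better outcome model thus moves the least rule toward the Riesz loss.
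\end{remark}

The H\'ajek estimator $\hat\tau_{\mathrm H}$ rescales the inverse weights to sum to one within each arm. An empty arm contributes $0$. The following bound needs no linearization and is proved in Appendix~\ref{app:hajek}.

\begin{result}
\begin{proposition}[H\'ajek estimator]\label{prop:hajek}
Under Assumption~\ref{ass}, if the learner does not use the outcomes, then
\[
\|\hat\tau_{\mathrm H}-\tau\|\le4.5\,M\Big(\sqrt{V/n}+\sqrt{\Eb R_0}\Big).
\]
\end{proposition}
\end{result}

\section{Examples}\label{sec:examples}

We compare the bounds analytically. In each example $K=1$ and $Y\equiv M=1$.

\textbf{Rare large errors.} Let $e\equiv1/2$. Let $\hat e=1/N$ on a set of probability $N^{-2}$, and $\hat e=1/2$ elsewhere. Then $\E\db\to1/4$ and $\E\dv\to1/2$. So \eqref{eq:old}, Tan's bound and the bound by the Riesz regret all stay of order $1$. This remains true if $\dv$ in \eqref{eq:old} is divided by $N$. In contrast, $R_{1/N}\sim3/(2N)$, and Theorem~\ref{thm:main} gives $\MSE=O(1/N)$.

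\textbf{Rare treatment.} Let $e\equiv p$ with $p\to0$ and $Np\to\infty$. Let $\hat e\equiv p\{1+(Np)^{-1/2}\}$, which has the accuracy of a sample proportion. Then $V/N$ and $R_{1/N}$ are both asymptotic to $1/(Np)$, and $\kappa_N\to0$. Theorem~\ref{thm:main}(b) gives $(2+o(1))/(Np)$, which is the true MSE. The divergence in \eqref{eq:old} is asymptotic to $1/(Np^2)$ and does not vanish when $p\le N^{-1/2}$.

\textbf{The need for the Riesz component.} Let $X$ be uniform on $(0,1)$ and $e\equiv1/2$. Let $\hat e(x)=\sqrt x$ for $x<\varepsilon$, and $\hat e(x)=1/2$ otherwise. Then IPW has infinite MSE, while $R_0=O(\sqrt\varepsilon)$. The log-loss, the Brier score and the bias-only loss of \cite{plaud} have weights at most $w_0$, so their regrets are also $O(\sqrt\varepsilon)$. By Proposition~\ref{prop:hajek}, the H\'ajek estimator has MSE $O(1/N+\sqrt\varepsilon)$.

\section{Conclusion}

Curvature matching gives a global guarantee for IPW when it is applied to the exact error of one fold. The resulting rule $\ell_{1/n}$ is the least rule with that guarantee. Its regret, the oracle variance and the number of folds determine the worst-case MSE to first order, through formula \eqref{eq:F}.

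\section*{Limitations}

\textbf{Meaning of optimality.} Theorem~\ref{thm:least} orders rules by the bound they give on the distance to the oracle. It does not say that training with $\ell_{1/n}$ wins for every model class and data set, and we report no experiments.

\textbf{Arbitrary learners.} The extremal learners are adversarial and depend on the law of the data. The one in Theorem~\ref{thm:main}(c) is symmetric in its training points. The one in Theorem~\ref{thm:least} uses the fold labels when $K\ge3$ and $n\ge2$. For symmetric learners in that range, we only show that $w_\ell\ge w_{1/N}$ is necessary and $w_\ell\ge w_{1/n}$ is sufficient.

\textbf{Computation.} We have no closed form for $g_\lambda^{-1}$ when $\lambda<1$. Evaluating it requires a monotone scalar root search.

\appendix
\section{Proofs}

By rescaling the outcomes, we take $M=1$ throughout.

\subsection{Basic Inequalities and Proof of Lemma~\ref{lem:fold}}\label{app:basic}

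Summing over the two values of $T$ gives
\begin{equation}\label{eq:moments}
\E[|\alpha_q-\alpha_e|\mid X]=\rho,\qquad
\E[(\alpha_q-\alpha_e)^2\mid X]=\dv,\qquad
\E[\alpha_q\alpha_e\mid X]=u(q).
\end{equation}
Write $\dv(p,q)=r_1^2/p+r_0^2/(1-p)$, where $r_1=|p-q|/q$ and $r_0=|p-q|/(1-q)$. Since $r_1+r_0=\rho$, this and \eqref{eq:moments} give
\begin{equation}\label{eq:dv}
\rho^2\le\dv(p,q)\le\rho^2u(p).
\end{equation}
The function $1/u$ is $1$-Lipschitz. Hence $|u(q)/u(z)-1|\le\rho$ for all $z$ between $p$ and $q$. With \eqref{eq:div}, it follows that
\begin{equation}\label{eq:near}
u(p)\ge\frac{u(q)}{1+\rho},\qquad\text{and, if }\rho<1,\qquad
u(p)\le\frac{u(q)}{1-\rho},\quad d_0(p,q)\le\frac{\rho^2}{(1-\rho)^2}.
\end{equation}

\paragraph{Proof of the lemma.} Let $B=(\alpha_q-\alpha_e)Y$. Independence gives $\E D^2=(1-1/n)(\E B)^2+\E B^2/n$. By unconfoundedness,
\begin{equation}\label{eq:bias}
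\E[B\mid X]=(e-q)\Big(\frac{\mu_1}q+\frac{\mu_0}{1-q}\Big),\qquad \E[B^2\mid X]\le\dv .
\end{equation}
Thus $|\E B|\le m\E_X\rho$ and $\E B^2\le\E_X\dv$. Both are equalities when $Y(0),Y(1)\in\{-1,1\}$ have conditional mean $m\,\mathrm{sign}(e-q)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{From the Regret to the Oracle Distance}

Since $u\ge4$, we have $w_1=2(u^3-3u^2)\ge2u^2=w_0$. Hence $R_0\le R_\lambda$. Suppose that $0<R_\lambda<\infty$ and put $\beta=\Psi(R_\lambda)/R_\lambda\ge1$. Proposition~\ref{prop:global} and \eqref{eq:psi} give $(\E_X\rho)^2\le\Psi(R_0)\le\beta R_0$. Therefore
\begin{equation}\label{eq:gamma}
\Gamma_\lambda\le\beta\{(1-\lambda)R_0+\lambda R_1\}=\Psi(R_\lambda).
\end{equation}
The inequality $\Gamma_\lambda\le\Psi(R_\lambda)$ is trivial if $R_\lambda\in\{0,\infty\}$. By \eqref{eq:dv}, we also have $(\E_X\rho)^2\le\Gamma_\lambda\le R_1$. So both choices of $\delta$ in the theorem satisfy $\Eb\Gamma_{1/n}\le\delta$, and (a) and (b) use nothing else.

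Let $G_k$ be the mean of $\alpha_eY-\tau$ over fold $k$, and let $D_k$ be the mean of $(\alpha_{\hat e_k}-\alpha_e)Y$ over fold $k$. Write $\avg$ for the average over $k$, and put $G=\avg G_k$ and $D=\avg D_k$. Then $\orc-\tau=G$ and $\hat\tau-\orc=D$.

Apply Lemma~\ref{lem:fold} conditionally on the seed and the data outside fold $k$. With $s^2=\avg\|D_k-D\|^2$, we obtain
\begin{equation}\label{eq:budget}
\|D\|^2+s^2=\avg\|D_k\|^2\le\Eb\Gamma_{1/n}\le\delta .
\end{equation}
This proves (a).

\subsubsection{Bounding the Dependence Between Folds}

Put $v=V/N$. Maximizing a quadratic shows that
\begin{equation}\label{eq:Fmax}
F_K(v,\delta)=\max_{0\le z\le\sqrt{\delta/K}}\Big\{v+\delta-z^2+2z\sqrt{(K-1)v}\Big\}.
\end{equation}
The two endpoints give
\begin{equation}\label{eq:ends}
F_K\ge v+\delta,\qquad F_K\ge\big(\sqrt v+\sqrt{(1-1/K)\delta}\big)^2 .
\end{equation}

\paragraph{Within a fold.} Let $\zeta=\avg\langle G_k,D_k\rangle$. Condition on the seed and the data outside fold $k$. Write $q=\hat e_k$, $A=\alpha_eY$ and $B=(\alpha_q-\alpha_e)Y$. Because $A-\tau$ is centered, the conditional mean of $G_kD_k$ is $\E[(A-\tau)B]/n$.

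We have $|\alpha_e|\le u(e)$ and $\E[\alpha_e^2\mid X]=u(e)$. So \eqref{eq:moments} gives
\[
|\E[AB\mid X]|\le\min\big\{u(e)\rho,\ \sqrt{u(e)\dv}\big\}.
\]
Use the first bound where $u(e)\le L$ and the second elsewhere. Since $|\tau|\le2$,
\[
|\E[(A-\tau)B]|\le(L+2)\E_X\rho+\sqrt{\E[u(e);u(e)>L]}\,\sqrt{\E_X\dv}.
\]
Now $(\E_X\rho)^2\le\Gamma_{1/n}$ and $\E_X\dv\le n\Gamma_{1/n}$. Average over the training data and the folds, apply Jensen's inequality and optimize over $L$. This yields
\begin{equation}\label{eq:zeta}
2|\zeta|\le2\kappa_n\sqrt{V\delta/n}=2\kappa_n\sqrt{Kv\delta}\le\kappa_n\sqrt K\,F_K .
\end{equation}

\paragraph{Across folds.} The $G_k$ are i.i.d.\ and centered, so $\avg\|G_k-G\|^2=(K-1)\|G\|^2\le(K-1)v$. By the Cauchy--Schwarz inequality,
\[
\langle G,D\rangle=\zeta-\avg\langle G_k-G,D_k-D\rangle\le|\zeta|+s\sqrt{(K-1)v}.
\]
If $s^2\le\delta/K$, then \eqref{eq:budget} and \eqref{eq:Fmax} give $\|G+D\|^2\le F_K+2|\zeta|$. If $s^2>\delta/K$, then $\|D\|^2\le(1-1/K)\delta$, and the triangle inequality with \eqref{eq:ends} gives $\|G+D\|^2\le F_K$. In both cases, $\MSE\le(1+\kappa_n\sqrt K)F_K$.

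\paragraph{Uniformity in $K$.} Part (a) gives $\MSE\le(\sqrt v+\sqrt\delta)^2$. By \eqref{eq:ends}, this is at most $2F_1$ for $K=1$ and at most $\frac K{K-1}F_K$ for $K\ge2$. So $\MSE\le(1+2/K)F_K$ for all $K$. Part (b) follows from
\[
\min\{\kappa_n\sqrt K,\,2/K\}\le(\kappa_n\sqrt K)^{2/3}(2/K)^{1/3}\le2\kappa_n^{2/3}.
\]

\subsubsection{Attaining the Bound}

The upper bound in (c) follows from (b). For the lower bound take $Y(0)=Y(1)=1$, so that $\tau=0$ and $\|G\|^2=v$.

\paragraph{Scores with a prescribed bias.} For fixed $p$, the map $q\mapsto(p-q)u(q)=p/q-(1-p)/(1-q)$ decreases from $+\infty$ to $-\infty$. Each $r\in\mathbb R$ therefore defines a unique score $q_r$ with $(e-q_r)u(q_r)\equiv r$. This score has $\rho\equiv|r|$, and by \eqref{eq:bias} its bias is $r$.

For $\delta<1$ put
\[
\eta=\delta^{1/4},\qquad c_0=(1-\eta)^{-2}+V/n,\qquad \Lambda=\Psi(c_0\eta^2)/\eta^2 .
\]
Then $\Lambda\ge1$ and $\Lambda\to1$. For $|r|\le\eta$, \eqref{eq:dv} and \eqref{eq:near} give $R_{1/n}(q_r)\le c_0r^2$. By \eqref{eq:psi}, $\Psi(R_{1/n}(q_r))\le\Lambda r^2$.

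\paragraph{The learner.} Let $\delta'=\delta/\Lambda$, and let $z$ attain the maximum in \eqref{eq:Fmax} for $F_K(v,\delta')$. Put $b=\sqrt K z$ and $a=\sqrt{\delta'-b^2}$. For $K\ge2$ define
\[
\Xi_k=\frac{\sum_{j\ne k}G_j}{\sqrt{K(K-1)v}} .
\]
This is the standardized sum of $\alpha_e$ over the training sample. For $K=1$ we have $b=0$, and we set $\Xi_1=0$. Let $\tilde r_k=a+b\Xi_k$, let $r_k$ be its projection onto $[-\eta,\eta]$, and take $\hat e_k=q_{r_k}$. Since $\E r_k^2\le\E\tilde r_k^2=\delta'$, this learner satisfies $\Eb\Psi(R_{1/n})\le\delta$.

\paragraph{Its error.} Given the training data, $D_k$ has mean $r_k$ and, by \eqref{eq:dv}, variance at most $r_k^2V/n$. Thus $\|D_k-r_k\|^2\le\delta V/n=o(\delta)$. Also $\tilde r_k^2\le\delta(1+\Xi_k^2)$, so
\[
\|r_k-\tilde r_k\|^2\le\delta\,\E\big[1+\Xi_k^2;\ 1+\Xi_k^2>\delta^{-1/2}\big]=o(\delta).
\]
The last step uses that squared standardized sums from a fixed law with finite variance are uniformly integrable. Indeed, they converge in law to a $\chi_1^2$ variable and all have mean $1$.

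Finally, $\avg\Xi_k=\sqrt{1-1/K}\,G/\sqrt v$. Hence
\[
\|G+\avg\tilde r_k\|^2=a^2+\big(\sqrt v+b\sqrt{1-1/K}\big)^2=F_K(v,\delta')\ge F_K(v,\delta)/\Lambda ,
\]
because $F_K$ is homogeneous of degree one and nondecreasing in $v$. We conclude that
\[
\|G+D\|\ge\sqrt{F_K(v,\delta)/\Lambda}-o(\sqrt\delta).
\]
As $F_K(v,\delta)\ge\delta$, this proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:least}}\label{app:least}

\paragraph{Upper bound.} Suppose that $C=\sup_pw_{1/n}(p)/w_\ell(p)$ is finite. Then $R_{1/n}\le CR_\ell$. If $R_\ell\le\eta$, \eqref{eq:psi} gives $\Psi(R_{1/n})\le R_\ell\Psi(C\eta)/\eta$. Theorem~\ref{thm:main}(a) and $\eta\downarrow0$ show that $C(\ell)\le C$.

\paragraph{Lower bound.} Fix $p$ and take $e\equiv p$ and $Y\equiv1$. Define
\[
H_k=\frac1n\sum_{i\in I_k}\Big\{\frac{T_i}{p^2}+\frac{1-T_i}{(1-p)^2}\Big\}.
\]
These variables are independent, positive and bounded. Their second moment is
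\[
\omega=\Big(1-\frac1n\Big)u(p)^2+\frac1n\{p^{-3}+(1-p)^{-3}\}=\tfrac12w_{1/n}(p).
\]
For small $\varepsilon>0$ let $\hat e_k\equiv p+\varepsilon\prod_{j\ne k}H_j$, where an empty product is $1$. Taylor's formula gives $D_k=-\varepsilon\prod_{j=1}^KH_j+O(\varepsilon^2)$ for every $k$, uniformly in the data. Therefore
\[
\E(\hat\tau-\orc)^2\sim\varepsilon^2\omega^K,\qquad
\Eb R_\ell\sim\tfrac12w_\ell(p)\,\varepsilon^2\omega^{K-1}.
\]
The regrets tend to $0$ uniformly in the data. Thus $C(\ell)\ge w_{1/n}(p)/w_\ell(p)$ for every $p$. The constant learner $\hat e_k\equiv p+\varepsilon$ gives the ratio $w_{1/N}(p)/w_\ell(p)$ in the same way, which is the necessary condition stated under Limitations.

\paragraph{Equivalence.} Statement (i) implies $C(\ell)\le1$. This means $w_\ell\ge w_{1/n}$, which gives (ii). Conversely, (ii) and Theorem~\ref{thm:main}(a) give (i) with $\Phi=\Psi$.

\paragraph{Sharpness of $\Psi$.} Fix $y>0$. Take $e\equiv p=n^{-1/2}$, $\hat e_k\equiv q=p/(1+y)$ and $Y\equiv1$, and let $n\to\infty$. The bias is $\rho(p,q)$, which tends to $y$. By \eqref{eq:div}, $d_0(p,q)\to2h(y)$, and by \eqref{eq:dv}, $\dv(p,q)/n\to0$. Hence $\Phi(2h(y))\ge y^2=\Psi(2h(y))$. \qed

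\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

The hypotheses imply $N\to\infty$ and $\lambda\to0$.

\paragraph{Upper bound.} By \eqref{eq:bias}, the MSE of IPW is at most $m^2(\E_X\rho)^2+\E\alpha_q^2/N$. By \eqref{eq:moments} and \eqref{eq:near},
\[
\E[\alpha_q^2\mid X]=\dv+2u(q)-u(e)\le\dv+u(q)+u(q)\min(1,\rho).
\]
Put $c=(1-1/N)m^2+1/N$, so that $\lambda c=1/N$ and $c\sim m^2$. We have $(\E_X\rho)^2\le\Gamma_\lambda\le\Psi(\delta)$. Uniformly over $\mathcal P$ and for every $L$, it follows that
\[
\MSE\le\Big(c+\frac{m^2}N\Big)\Psi(\delta)+\frac{V_q+L\sqrt{\Psi(\delta)}+\E[u(q);u(q)>L]}N .
\]
Taking $L=\delta^{-1/4}$ gives the upper bound.

\paragraph{A family of laws.} Fix $\gamma\in(0,1)$ and $L\ge1$. Let $f_1=\min(1/q,L)$, $f_0=\min(1/(1-q),L)$ and $V_L=\E(f_1+f_0)$. Define $r\in(0,1)$ and $b$ by
\[
\frac{r^2(1+\lambda V_q)}{(1-r)^2}=\delta,\qquad b=\frac{m(1-\gamma)}{1+r}.
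\]
Then $r^2\sim\delta$.

Split $\mathcal X$ into $J$ cells of equal probability, and let $S:\mathcal X\to\{-1,1\}$ be constant on each cell. For $\xi\in\{-1,1\}$ and $|\theta|\le\theta_0=\gamma m/L$, set
\begin{align*}
e&=q+rS\,q(1-q),\\
\mu_1&=\theta f_1+\xi b\{S-r(1-q)\},\\
\mu_0&=-\theta f_0+\xi b\{S+rq\}.
\end{align*}
Then $0<e<1$ and $|\mu_t|\le\gamma m+b(1+r)=m$. Given $X$, draw $T$, $Y(0)$ and $Y(1)$ independently, with $Y(t)\in\{-1,1\}$ of mean $\mu_t$. Since $\rho\equiv r$, \eqref{eq:dv} and \eqref{eq:near} give $R_\lambda(q)\le\delta$. All these laws therefore lie in $\mathcal P$. Their treatment effect does not depend on $S$:
\[
\tau=\theta V_L-\xi br .
\]

\paragraph{Averaging over the signs.} Give $\xi$ and the $J$ cell signs independent uniform priors. Independently, give $\theta$ the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Averaging over the sign at one point $x$ yields
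\[
\E_S[e]=q,\qquad \E_S[e\mu_1]=q\theta f_1,\qquad \E_S[(1-e)\mu_0]=-(1-q)\theta f_0 .
\]
Because $T$ and $Y$ are binary, these three quantities determine the averaged law $Q_\theta$ of one observation. It does not depend on $\xi$.

If $X_1,\dots,X_N$ lie in distinct cells, their signs are independent. On this event, the averaged law of the sample agrees with $Q_\theta^{\otimes N}$. The complementary event has probability at most $N^2/(2J)$. We may restrict estimators to $[-2,2]$, so the squared error is at most $16$. Letting $J\to\infty$, the minimax risk is at least the Bayes risk for estimating $\theta V_L-\xi br$ from $Q_\theta^{\otimes N}$.

In this experiment $\xi$ is independent of $\theta$ and of the data. The Bayes risk is thus $b^2r^2$ plus the Bayes risk for $\theta V_L$.

\paragraph{The variance term.} The Fisher information of $Q_\theta$ is
\[
I(\theta)=\E\Big[\frac{qf_1^2}{1-\theta^2f_1^2}+\frac{(1-q)f_0^2}{1-\theta^2f_0^2}\Big]\le\frac{V_L}{1-\gamma^2}.
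\]
We use the van Trees inequality \cite{gl}. It applies to a smooth one-parameter family and an absolutely continuous prior density that vanishes at the ends of its interval. If the prior has Fisher information $I_0$, every estimator of $\theta$ has Bayes risk at least $1/(N\,\E I(\theta)+I_0)$. Here $I_0=\pi^2/\theta_0^2$. The minimax risk is therefore at least
\[
\frac{m^2(1-\gamma)^2r^2}{(1+r)^2}+\frac{V_L^2}{NV_L/(1-\gamma^2)+\pi^2L^2/(\gamma^2m^2)} .
\]
As $Nm^2\to\infty$, its ratio to $V_q/N+m^2\delta$ has lower limit at least $\min\{(1-\gamma)^2,(1-\gamma^2)V_L/V_q\}$. Let $\gamma\downarrow0$ and $L\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:hajek}}\label{app:hajek}

Assume that $V$ and $\Eb R_0$ are finite. For $i\in I_k$ let $a_i=|\alpha_{\hat e_k}(X_i,T_i)|/N$ and $a_i^\circ=|\alpha_e(X_i,T_i)|/N$. Let $\bar a_i$ be $a_i$ normalized within its arm. Put
\[
W_t=\sum_{i:T_i=t}a_i^\circ,\qquad Z_t=\sum_{i:T_i=t}|a_i-a_i^\circ|,\qquad Z=Z_0+Z_1 .
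\]

\paragraph{Reduction to the weights.} Given the seed and all $(X_i,T_i)$, the weights are fixed and each $Y_i$ has second moment at most $1$. The conditional Minkowski inequality gives
\[
\|\hat\tau_{\mathrm H}-\orc\|\le\Big\|\sum_i|\bar a_i-a_i^\circ|\Big\|.
\]
Within arm $t$, we have $\sum|\bar a_i-a_i|\le|1-\sum a_i|\le|1-W_t|+Z_t$. Hence $\sum|\bar a_i-a_i^\circ|\le|1-W_t|+2Z_t$. The same sum is also at most $1+W_t\le|1-W_t|+2$. Therefore
\[
\sum_i|\bar a_i-a_i^\circ|\le|1-W_0|+|1-W_1|+2\min(2,Z).
\]
Each $W_t$ has mean $1$, and the two variances sum to at most $V/N$. So $\|1-W_0\|+\|1-W_1\|\le\sqrt{2V/N}$.

\paragraph{Small and large errors.} Write $Z=Z'+Z''$, where $Z'$ collects the observations with $\rho(e(X_i),\hat e_k(X_i))\le1$. Let
\[
x=\Eb\,\E_X[\rho^2;\rho\le1],\qquad y=\Eb\,\E_X[\rho;\rho>1].
\]
Conditioning fold by fold and using \eqref{eq:moments}, \eqref{eq:dv} and Jensen's inequality gives $\|Z'\|^2\le x+V/n$. For the remaining terms, $\|\min(2,Z'')\|^2\le2\E Z''=2y$.

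The ratio $h(\rho)/\rho^2$ decreases, the ratio $h(\rho)/\rho$ increases, and $2h(1)>3/5$. Proposition~\ref{prop:global} thus gives $d_0\ge\frac35\min(\rho,\rho^2)$, so that $x+y\le\frac53\Eb R_0$. It follows that
\[
\|\min(2,Z)\|\le\sqrt{V/n}+\sqrt x+\sqrt{2y}\le\sqrt{V/n}+\sqrt{5\,\Eb R_0}.
\]
Adding $\|\orc-\tau\|\le\sqrt{V/N}$, we obtain
\[
\|\hat\tau_{\mathrm H}-\tau\|\le(3+\sqrt2)\sqrt{V/n}+2\sqrt5\,\sqrt{\Eb R_0}.
\]
Both constants are below $4.5$. \qed

\end{document}
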